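\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{prbm}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\newtheorem{rem}{Remark}

\newcommand{\orb}{\operatorname{orb}}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE \bf Greedy Spiking Control of Periodic Orbits in Single-Input Robots:
Nonlinear Practical Stability and Second-Order Path Accuracy Under Nonvanishing Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stabilization of a periodic orbit of a smooth single-input robot by spikes of fixed intensity $a$. Surov and Sumenkov proved that a greedy Lyapunov-based firing rule, added to an analog feedforward, practically stabilizes the linearized transverse dynamics. Under the same Riccati hypothesis, we prove practical orbital stability of the nonlinear robot, for small $a$ and a short refractory period. With a suitable Lyapunov function, the rule works from any prescribed compact set of states that can be steered to the orbit at all. It tolerates small disturbances and noise, and it needs no feedforward. Suppose further that the input field is transversal to the orbit and that the part of the nominal input left to the spikes, the load, never vanishes. Then, without perturbations, the configuration error is $O(a^2)$ instead of $O(a)$, and the phase-space error is half of the largest transverse jump, up to $O(a^2)$. For the given load, this error and the number of spikes are asymptotically minimal. Under a nondegeneracy condition, the order $a^2$ is optimal for this number of spikes. With an additional pacemaker neuron, the bound $O(a^2)$ is obtained by spikes alone.
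\end{abstract}

\section{INTRODUCTION}

A neuromorphic controller acts on a plant through identical short pulses and decides only when to emit them. Since every pulse moves the state by a finite amount, the usual goal is practical stability. Two questions then arise: from which initial states does the controller work, and how small is the remaining error?

Two design methods are available for LTI plants. The \emph{emulation-based} method approximates an analog feedback with integrate-and-fire neurons~\cite{petri,eilers1}. The \emph{greedy} method fires whenever a spike lowers a given function of the state. It comes from spike coding networks~\cite{boerlin} and was developed for control in~\cite{agliati,heemels}.

Both methods have been extended to equilibria of nonlinear plants. Eilers and Pfister~\cite{eilers2} assume an analog feedback with a Lipschitz, input-to-state stable closed loop. Their ultimate bound contains a term linear in the spike intensity $a$. Meskin~\cite{meskin} analyzes a clocked greedy rule. He assumes a $C^2$ control Lyapunov function on the operating region and bounds its ultimate value by $O(a)$, which gives a state error $O(\sqrt a)$ for a quadratic function.

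For periodic motions, particular neuromorphic pendulum loops are analyzed in~\cite{rhythmic,wu}. The work closest to ours is that of Surov and Sumenkov~\cite{source}, who treat general single-input robots. They supply the nominal input as an analog feedforward and add greedy spikes designed from a periodic Riccati equation. Their Theorem~1 gives practical stability of the \emph{linearized} transverse dynamics, with an error of order $a$. Stability and robustness of the nonlinear loop are left open there.

This paper settles that question for the greedy rule with a refractory period, and improves both the domain and the accuracy. We assume smooth data, small $a$, and the Riccati hypothesis of~\cite{source}.
\begin{itemize}
\item The nonlinear robot is robustly practically stabilized from any prescribed compact set of states that can be steered to the orbit (Theorem~\ref{thm:stab}). No controller works from other states. The Lyapunov function is constructed, not assumed, and the feedforward may be omitted.
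\item If the input field is transversal to the orbit and the spikes carry a nonvanishing load, the unperturbed configuration error is $O(a^2)$. If the load has simple zeros, it is $O(a^{3/2})$ (Theorem~\ref{thm:acc}). The exact feedforward of~\cite{source} makes the load identically zero, and the error can then be of order $a$.
\item For a given nonvanishing load, no spike train has an asymptotically smaller phase-space error, or follows the orbit with asymptotically fewer spikes. Under a nondegeneracy condition, $O(1/a)$ spikes per period cannot improve the order $a^2$ (Theorem~\ref{thm:low}).
\end{itemize}

Section~II formulates the problem. Section~III contains the controller, the theorems and their proofs. Section~IV discusses two examples, and Section~V lists what remains open.

\section{Problem Statement}

The robot has state $x=(q,\dot q)\in\mathbb R^n$, scalar input $u$, and dynamics
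\begin{gather}
\dot x=f(x)+g(x)u,\label{eq:sys}\\
f=\begin{pmatrix}\dot q\\ M^{-1}(q)N(q,\dot q)\end{pmatrix},\quad
g=\begin{pmatrix}0\\ M^{-1}(q)F(q)\end{pmatrix}.\nonumber
\end{gather}
Some components of $q$ may be angles, in which case differences are taken modulo their periods. Let $x_\star=(q_\star,\dot q_\star)$, $u_\star$ be a $T$-periodic solution whose orbit $\orb x_\star$ is an embedded closed curve. All data are $C^\infty$. We write $|x|_\star:=\dist(x,\orb x_\star)$, and $\orb q_\star$ for the path traced by $q_\star$.

The field $g$ depends only on $q$ and does not move $q$. Hence
\begin{equation}\label{eq:line}
g(x+\sigma g(x))=g(x),\qquad\sigma\in\mathbb R,
\end{equation}
and an impulse of intensity $\sigma$ sends $x$ to $x+\sigma g(x)$. We use the inputs
\[
u=u_0(x)+a\sum_{k\ge1}\sigma_k\,\delta(t-t_k),\qquad\sigma_k=\pm1,
\]
where $u_0$ is a fixed smooth analog term, possibly zero. With a bounded measurable disturbance $d$, the plant becomes
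\begin{equation}\label{eq:hyb}
\begin{aligned}
\dot x&=f(x)+g(x)u_0(x)+d(t),\quad t\ne t_k,\\
x(t_k^+)&=x(t_k)+\sigma_k a\,g(x(t_k)).
\end{aligned}
\end{equation}
Solutions are left-continuous. Our impulses are normalized in time, whereas those of~\cite{source} are normalized in the orbital phase. The two conventions give the same linearized model.

\begin{defn}
The trajectory $x_\star$ is \emph{practically orbitally stable on $K$ with accuracy $\rho$} if there are $C,\lambda>0$ such that every solution with $x(0)\in K$ exists for all $t\ge0$ and satisfies
\[
|x(t)|_\star\le Ce^{-\lambda t}|x(0)|_\star+\rho .
\]
\end{defn}

When $K$ is a neighborhood of the orbit, this implies the property in~\cite[Definition~1]{source} for every accuracy larger than $\rho$. Let $\mathcal D$ be the set of initial states from which some locally bounded measurable input gives $|x(t)|_\star\to0$ in~\eqref{eq:sys}.

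\begin{prbm}
Given a compact set $K\subset\mathcal D$, find a firing rule that makes $x_\star$ practically orbitally stable on $K$, and determine the ultimate error as $a\to0$.
\end{prbm}

Throughout, $C$ and the constants in $O(\cdot)$ may change from line to line. They do not depend on $a$, the refractory period, the perturbations, or $x(0)\in K$.

\subsection{Transverse Linearization}

Let $(\tau,\xi)=(\pi(x),\beta(x))\in(\mathbb R/T\mathbb Z)\times\mathbb R^{n-1}$ be smooth coordinates on a tube around the orbit, with inverse $\alpha$ and $\alpha(\tau,0)=x_\star(\tau)$; see~\cite{banaszuk,source}. Put $w=u-u_\star(\tau)$. Then
\begin{equation}\label{eq:trans}
\begin{aligned}
\dot\tau&=1+g_\tau(\tau,\xi)w+O(\|\xi\|+\|d\|),\\
\dot\xi&=A(\tau)\xi+g_\xi(\tau,\xi)w+D\beta(x)d+O(\|\xi\|^2).
\end{aligned}
\end{equation}
Let $B(\tau):=g_\xi(\tau,0)$, and let a prime denote $d/d\tau$. The following hypothesis of~\cite[Theorem~1]{source} is in force throughout the paper.

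\begin{asm}\label{asm}
For some $Q=Q^\top>0$ and $r>0$, the equation
\begin{equation}\label{eq:ric}
P'+A^\top P+PA-\tfrac1rPBB^\top P+Q=0
\end{equation}
has a positive definite $T$-periodic solution.
\end{asm}

Such a solution exists if and only if the periodic pair $(A,B)$ is stabilizable~\cite{bittanti}. Define
\[
V_0(x):=\xi^\top P(\tau)\xi,\qquad u_{\rm lq}(x):=u_\star(\tau)-\tfrac1rB^\top P\xi .
\]
By~\eqref{eq:trans} and~\eqref{eq:ric}, the derivative of $V_0$ along $f+gu_{\rm lq}$ is at most $-\xi^\top Q\xi+O(\|\xi\|^3)$. We can therefore fix $c,\lambda>0$ such that $\{V_0\le5c\}$ is a compact subset of the tube on which
\begin{equation}\label{eq:lq}
\nabla V_0^\top(f+gu_{\rm lq})\le-2\lambda V_0 .
\end{equation}
Outside this set we redefine $V_0:=5c$. Note that $\{V_0<5c\}\subset\mathcal D$.

\section{Greedy spiking control of the nonlinear robot}

For a continuous function $V$, the decrease offered by the better of the two spikes is
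\[
G(x):=V(x)-\min_{\sigma=\pm1}V(x+\sigma a g(x)).
\]
The controller measures $\hat x=x+\nu$, where the noise $\nu$ is bounded and right-continuous. Given a refractory period $h>0$, put $t_0:=-h$ and fire at the times
\begin{equation}\label{eq:rule}
t_{k+1}=\min\{t\ge t_k+h\mid G(\hat x(t))\ge0\},\quad k\ge0 .
\end{equation}
The sign is the one attaining the minimum in $G(\hat x)$, with $+1$ in case of a tie. If the set in~\eqref{eq:rule} is empty, firing stops.

\begin{rem}
A refractory period, or some substitute, is needed even for the linear model. If $A=B=1$, the state grows to $a/2$ and jumps to $-a/2$. There the opposite firing condition holds and the flow points outward. With $h=0$, the two neurons would alternate forever at one instant.
\end{rem}

\subsection{Exact hybrid transverse dynamics}

We call the coordinates \emph{adapted} if $g_\tau\equiv0$ and $g_\xi\equiv B(\tau)$. A spike then fixes $\tau$ and sends $\xi$ to $\xi\pm aB(\tau)$, without a remainder. Adapted coordinates are used for the accuracy estimates, but not in Theorem~\ref{thm:stab}.

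\begin{claim}\label{cl:adapt}
If $B(\tau)\ne0$ for all $\tau$, there are adapted coordinates in which Assumption~\ref{asm} holds. If $\pi$ depends only on $q$, they can be chosen with the same $\pi$, $A$, $B$ and $P$.
\end{claim}

\begin{proof}
The function $B(\pi(x))^\top\beta(x)$ vanishes on the orbit, where its derivative along $g$ is $\|B\|^2>0$. Near the orbit, its zero set $\Sigma$ is thus a hypersurface transversal to $g$. Each nearby point has a unique representation $x=z+\sigma g(z)$ with $z\in\Sigma$ and $\sigma$ small. Set
\[
\tilde\pi(x):=\pi(z),\qquad\tilde\beta(x):=\beta(z)+\sigma B(\pi(z)).
\]
Taylor's formula gives $\tilde\beta=\beta+O(\|\xi\|^2)$ and $\tilde\pi=\pi+O(\|\xi\|)$, so these are transverse coordinates on a smaller tube. They are adapted by~\eqref{eq:line}.

The linearization changes only through the term $u_\star(\tilde\pi)-u_\star(\pi)=O(\|\xi\|)$ in $w$. To first order this is a periodic state feedback, which preserves stabilizability. If $\pi=\pi(q)$, then $\tilde\pi=\pi$ and the term vanishes.
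\end{proof}

The condition $B\neq0$ says that $g$ and $\dot x_\star$ are linearly independent along the orbit. In the setting of~\cite{source}, where $\pi=\pi(q)$, it only requires $F(q_\star(\tau))\ne0$.

In adapted coordinates, define
\[
\ell:=\frac{B^\top P}{B^\top PB},\quad\Pi:=I-B\ell,\quad s:=\ell\xi,\quad\eta:=\Pi\xi .
\]
Then $\xi=\eta+Bs$, $\Pi B=0$ and $\ell\Pi=0$. A spike of sign $\sigma$ fixes $\tau$ and $\eta$ and adds $\sigma a$ to $s$. Moreover,
\begin{equation}\label{eq:thr}
V_0(x+\sigma ag)-V_0(x)=a\,B^\top PB\,(a+2\sigma s).
\end{equation}
For $\sigma=\pm1$, these are exactly the two firing functions of~\cite{source}.

We define the \emph{load} as
\[
b(\tau):=u_\star(\tau)-u_0(x_\star(\tau)).
\]
It is the part of the nominal input that the spikes must supply. Between spikes, \eqref{eq:trans} and $\Pi'B=-\Pi B'$ give
\begin{align}
\dot\tau&=1+O(\|\xi\|+\|d\|),\nonumber\\
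\dot s&=-b(\tau)+O(\|\xi\|+\|d\|),\label{eq:s}\\
\dot\eta&=\bar A\eta+H\binom{s}{d}+O(\|\xi\|^2+\|\xi\|\|d\|).\label{eq:eta}
\end{align}
Here $\bar A:=\Pi'+\Pi A$ and $H:=\Pi\,\big(AB-B',\ D\beta(x_\star)\big)$, so that $\ell H=0$.

\subsection{Lyapunov function and practical stability}

We extend $V_0$ by taking its minimum with finitely many quadratic functions. The construction adapts known ideas: extremal aiming and nonsmooth control Lyapunov functions~\cite{clss,rifford}, piecewise quadratic approximation~\cite{ancona}, and covering by funnels~\cite{tedrake}.

\begin{claim}\label{cl:V}
For every compact $K\subset\mathcal D$ there is a Lipschitz function $V$ with the following properties, after $\lambda>0$ is decreased if necessary.
\begin{enumerate}
\item $V=V_0$ on $\{V_0<c\}$, $V\ge c$ elsewhere, $V<2c$ on $K$, and $\Omega:=\{V\le3c\}$ is compact.
\item For each $x\in\Omega$ there are $\zeta\in\mathbb R^n$ and $u\in\mathbb R$, both bounded by $C$, such that
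\begin{gather}
\zeta^\top(f(x)+g(x)u)\le-2\lambda V(x),\label{eq:clf}\\
V(x+v)\le V(x)+\zeta^\top v+C\|v\|^2\label{eq:upper}
\end{gather}
for all $\|v\|\le1/C$.
\end{enumerate}
\end{claim}

\begin{proof}
Fix $x_0\in K$. There are $S>0$ and a bounded input $u(\cdot)$ whose trajectory $y$ satisfies $y(0)=x_0$ and $V_0(y(S))<c$. Choose $r_0>0$, small compared with the angular periods, such that $V_0<c$ on the ball of radius $r_0$ about $y(S)$. Let $L$ be a common Lipschitz constant of the fields $f_t:=f+gu(t)$ on the balls of radius $r_0$ about $y(t)$. For $0\le t\le S$, put
\[
\psi(t,x):=c+\frac{c(S-t)}{2S}+\frac{16c}{r_0^2}e^{2L(S-t)}\|x-y(t)\|^2 .
\]
We have $(x-y)^\top(f_t(x)-f_t(y))\le L\|x-y\|^2$ on these balls. Thus, for almost every $t$ and all $x$ with $\|x-y(t)\|\le r_0$,
\begin{equation}\label{eq:funnel}
\partial_t\psi+\nabla_x\psi^\top f_t(x)\le-\frac c{2S}.
\end{equation}
Choose a grid $0=\theta_0<\dots<\theta_J=S$ so fine that, whenever $t\in[\theta_j,\theta_{j+1}]$ and $\|x-y(\theta_j)\|\le r_0/2$, we have $\|x-y(t)\|\le r_0$ and
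\begin{equation}\label{eq:grid}
\big|(\nabla_x\psi(t,x)-\nabla_x\psi(\theta_j,x))^\top f_t(x)\big|\le\frac c{4S}.
\end{equation}

Since $\psi(0,x_0)=3c/2$, finitely many of the open sets $\{\psi(0,\cdot)<2c\}$ cover $K$. Let $V$ be the minimum of $V_0$ and all functions $\psi(\theta_j,\cdot)$ belonging to these finitely many trajectories. Then $V$ is Lipschitz, and property~1 holds because $\psi\ge c$.

Let $x\in\Omega$, and let $\zeta$ be the gradient at $x$ of a function attaining the minimum. This function is smooth on a ball of uniform radius about $x$ and lies above $V$, which proves~\eqref{eq:upper}. If it is $V_0$, then~\eqref{eq:clf} follows from~\eqref{eq:lq}.

Otherwise it is some $\psi(\theta_j,\cdot)$, and $V(x)\le3c$ forces $\|x-y(\theta_j)\|\le r_0/2$. We have $j<J$, since $j=J$ would give $V_0(x)<c\le\psi(\theta_J,x)$. By minimality, $\psi(\theta_{j+1},x)\ge\psi(\theta_j,x)$. The function $\psi(\cdot,x)$ is Lipschitz, so $\partial_t\psi(t,x)\ge0$ on a subset of $[\theta_j,\theta_{j+1}]$ of positive measure. Choose $t$ in this subset at which~\eqref{eq:funnel} holds. Then~\eqref{eq:grid} yields
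\[
\zeta^\top f_t(x)\le-\frac c{4S}\le-\frac{V(x)}{12S},
\]
which proves~\eqref{eq:clf} with $u=u(t)$.
\end{proof}

The function $V$ need not be differentiable. The greedy rule does not require this, because it compares only three values of $V$.

\begin{thm}\label{thm:stab}
Let Assumption~\ref{asm} hold, let $K\subset\mathcal D$ be compact, and let $V$ be given by Claim~\ref{cl:V}. For every smooth $u_0$ there are $\varepsilon_0,C>0$ such that, whenever
\begin{equation}\label{eq:small}
\varepsilon:=a+\frac ha+\frac{\|\nu\|_\infty}h+\|d\|_\infty\le\varepsilon_0,
\end{equation}
the solutions of~\eqref{eq:hyb}, \eqref{eq:rule} with $x(0)\in K$ have the following properties.
\begin{enumerate}
\item[(a)] They exist for all $t\ge0$, and
\[
|x(t)|_\star\le Ce^{-\lambda t}|x(0)|_\star+C\sqrt\varepsilon .
\]
\item[(b)] If $u_0=u_\star\circ\pi$ near the orbit and $\nu=0$, then
\[
\limsup_{t\to\infty}|x(t)|_\star\le C(a+\|d\|_\infty).
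\]
\end{enumerate}
Conversely, no locally bounded input combined with locally finitely many impulses steers~\eqref{eq:sys} from a state outside $\mathcal D$ into the neighborhood $\{V_0<c\}$ of the orbit.
\end{thm}

\begin{proof}
(a) Consider a time interval on which $x(t)\in\Omega$. For small $\varepsilon_0$, all points used below lie in a fixed compact neighborhood of $\Omega$. There $|G|\le Ca$, and $G$ is Lipschitz uniformly in $a$. Taking $v=\pm ag(x)$ in~\eqref{eq:upper} gives
\begin{equation}\label{eq:key}
|\zeta^\top g(x)|\le G(x)/a+Ca .
\end{equation}

Put $G_k:=G(\hat x(t_k))\ge0$. Let $\Gamma(t):=G_k$ on the disjoint intervals $(t_k-h,t_k)$, $k\ge1$, and let $\Gamma(t):=0$ elsewhere. At every time $t$ without a spike,
\begin{equation}\label{eq:look}
G(x(t))\le\Gamma(t)+C(h+\|\nu\|_\infty).
\end{equation}
To see this, let $k\ge0$ be the largest index with $t_k<t$, and set $\bar t:=\max\{t,t_k+h\}$. Either $\bar t=t_{k+1}$ and $G(\hat x(\bar t))=\Gamma(t)$, or $G(\hat x(\bar t))<0$. In both cases~\eqref{eq:look} follows from $\|\hat x(\bar t)-x(t)\|\le Ch+\|\nu\|_\infty$.

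Between spikes, $V(x(t))$ is Lipschitz, and~\eqref{eq:upper} gives $\dot V\le\zeta^\top\dot x$ almost everywhere. By~\eqref{eq:clf}, \eqref{eq:key} and~\eqref{eq:look},
\begin{align}
\dot V&\le-2\lambda V+|u_0-u|\,|\zeta^\top g|+\|\zeta\|\|d\|\label{eq:flow0}\\
&\le-2\lambda V+C_1\Gamma/a+C\varepsilon .\label{eq:flow}
\end{align}
At a spike, since $\|\nu\|_\infty\le\varepsilon h$,
\[
V(x(t_k^+))-V(x(t_k))\le-G_k+C\varepsilon h .
\]
Integrate~\eqref{eq:flow} with the weight $e^{2\lambda t}$, and combine the integral of $\Gamma$ over $(t_k-h,t_k)$ with the jump at $t_k$. This gives
\begin{align*}
V(x(t^+))\le{}&e^{-2\lambda t}V(x(0))+C\varepsilon+C_1h\Gamma(t)/a\\
&+\sum_{0\le t_k\le t}e^{-2\lambda(t-t_k)}
\Big[\Big(\frac{C_1h}a-1\Big)G_k+C\varepsilon h\Big].
\end{align*}
The term with $\Gamma(t)$ accounts for an unfinished interval and is at most $Ch$. For small $\varepsilon_0$ we have $C_1h\le a$. The spikes are at least $h$ apart, so $h\sum e^{-2\lambda(t-t_k)}\le C$. Hence
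\[
V(x(t^+))\le e^{-2\lambda t}V(x(0))+C\varepsilon .
\]
If $C\varepsilon_0\le c/2$, the right-hand side is below $5c/2$. The solution therefore never leaves $\Omega$ and exists for all $t\geq0$. By property~1, $|x|_\star^2/C\le V(x)\le C|x|_\star^2$ on $\Omega$, and (a) follows.

(b) For small $\varepsilon_0$, eventually $V<c/2$, and $V=V_0$ at all points involved. We may then take $\zeta=\nabla V_0$ and $u=u_{\rm lq}$, so that $\|\zeta\|+|u_0-u|\le C\sqrt V$. Since $V_0$ is smooth, $G$ has Lipschitz constant $Ca$ there, and the error term in~\eqref{eq:look} improves to $Cah$. Put $\rho:=a+\|d\|_\infty$. Now~\eqref{eq:flow0} yields
\[
\dot V\le-2\lambda V+C\sqrt V(\Gamma/a+\rho)\le-\lambda V+C\Gamma/a+C\rho^2 .
\]
The $k$th spike lowers $V$ by exactly $G_k$. The same summation gives $\limsup V(x(t^+))\le C\rho^2$ along the times outside the intervals $(t_k-h,t_k)$. These intervals contain no spikes, and on them $\dot V\le C(V+\rho^2)$ by~\eqref{eq:trans} with $w=0$. Gr\"onwall's inequality extends the bound to all times.

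For the converse, suppose that an input with finitely many impulses steers $x(0)$ into the open set $\{V_0<c\}$. Replace each impulse of intensity $\sigma$ by an inserted time interval of length $\theta$ on which $u=\sigma/\theta$. As $\theta\to0$, the flow over that interval tends locally uniformly to $x\mapsto x+\sigma g(x)$. Thus a bounded input also reaches $\{V_0<c\}\subset\mathcal D$, and $x(0)\in\mathcal D$.
\end{proof}

Part~(b) is the nonlinear version of~\cite[Theorem~1]{source}, with the same order of accuracy. We next show that other choices of $u_0$ do better.

\subsection{Accuracy under load}

When $b\ne0$, the variable $s$ runs across $[-a/2,a/2]$ at a nearly constant speed and is then reset. The resulting sawtooth has almost zero mean, so it hardly excites $\eta$. Improved error bounds for sigma-delta modulation rest on a related equidistribution effect~\cite{gunturk}.

\begin{defn}
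The load has \emph{order} $m\ge0$ if each zero of $b$ has multiplicity at most $m$. Order $0$ means that $b$ has no zeros.
\end{defn}

An analytic load that is not identically zero has finite order. Let $g^\perp(\tau)$ be the component of $g(x_\star(\tau))$ orthogonal to $\dot x_\star(\tau)$, and put $\gamma:=\max_\tau\|g^\perp(\tau)\|$. For a bounded signal $z$, define
\[
[z]:=\limsup_{t\to\infty}\ \max_{0\le l\le1}\Big\|\int_t^{t+l}z(\theta)\,d\theta\Big\|\le\|z\|_\infty .
\]
A \emph{revolution} is a time interval during which $\tau$ increases by $T$.

\begin{thm}\label{thm:acc}
In Theorem~\ref{thm:stab}, suppose that $B(\tau)\ne0$ for all $\tau$ and that $V_0$ is formed in adapted coordinates. Put $\rho:=a+\|d\|_\infty$. If $\varepsilon_0$ in~\eqref{eq:small} is small enough, every solution from $K$ has the following properties.
\begin{enumerate}
\item[(a)] $\limsup_{t\to\infty}|x(t)|_\star\le C\rho$.
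\item[(b)] If the load has order $m$, then
\begin{gather*}
\limsup_{t\to\infty}\|q(t)-q_\star(\tau(t))\|\le CR,\\
\limsup_{t\to\infty}|x(t)|_\star\le\frac{\gamma a}2+CR,
\end{gather*}
where $R:=\rho^{1+\frac1{m+1}}+\|\nu\|_\infty+[d]$.
\item[(c)] If the load has order $m$ and $d=\nu=0$, the number of spikes per revolution is eventually at most
\[
\frac1a\int_0^T|b|\,d\tau+C+\frac{Ca^{1/m}}h .
\]
The last term is absent when $m=0$.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:stab}, eventually $\|\xi\|\le C\sqrt{\varepsilon_0}$, and we consider only such times. The rule is then governed by~\eqref{eq:thr}. A spike of sign $\sigma$ is fired exactly when the refractory period has elapsed and $\sigma s(\hat x)\le-a/2$. Also $|s(\hat x)-s(x)|\le\mu:=C\|\nu\|_\infty$. For small $\varepsilon_0$, we have $\mu\le a/8$, $h|\dot s|\le a/8$ and $1/2\le\dot\tau\le2$. By the rule and left-continuity,
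\begin{gather}
\sigma_ks(t_k)\le-a/2+\mu,\label{eq:pre}\\
|s(t)|\le a/2+\mu\quad\text{for }t\notin\textstyle\bigcup_k(t_k,t_k+h].\label{eq:idle}
\end{gather}

\emph{Step 1: confinement of $s$.} By~\eqref{eq:pre},
\[
|s(t_k^+)|\le\max\{|s(t_k)|-a,\ a/2+\mu\}.
\]
Together with~\eqref{eq:idle}, this gives, for $t_k<t\le t_{k+1}$,
\[
|s(t)|\le\max\{|s(t_k)|-7a/8,\ 3a/4\}.
\]
Thus eventually $|s|\le3a/4$. If firing stops, this follows directly from~\eqref{eq:idle}. From then on, every spike satisfies
\begin{equation}\label{eq:post}
a/4\le\sigma_ks(t_k^+)\le a/2+\mu .
\end{equation}

\emph{Step 2: stability of the remaining variables.} We restrict the dynamics to $B^\top P\xi=0$, as in sliding mode design~\cite{utkin}. Let $\chi$ be absolutely continuous, with $\ell(\tau)\chi=0$ and $\dot\chi=\bar A\chi+v$. Then $B^\top P\chi=0$ and $\bar A\chi=A\chi-B(\ell'+\ell A)\chi$. Hence $\chi^\top P\bar A\chi=\chi^\top PA\chi$, and~\eqref{eq:ric} gives
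\[
\frac d{dt}\chi^\top P\chi=-\chi^\top Q\chi+(\dot\tau-1)\chi^\top P'\chi+2\chi^\top Pv .
\]
For small $\varepsilon_0$, the middle term is at most $\frac12\chi^\top Q\chi$. Therefore
\begin{equation}\label{eq:iss}
\limsup\|\chi\|\le C\limsup\|v\| .
\end{equation}
Apply this to the bounded function $\chi=\eta$, which does not jump. By~\eqref{eq:eta} and Step~1, $\|v\|\le C\rho+C\sqrt{\varepsilon_0}\|\eta\|$. For small $\varepsilon_0$ we obtain $\limsup\|\eta\|\le C\rho$. This proves (a). From now on we may assume $\|\xi\|\le C\rho$.

\emph{Step 3: overshoot of $s$.} We show that eventually
\begin{equation}\label{eq:over}
|s|\le a/2+\kappa,\qquad\kappa:=9\mu+C\rho h .
\end{equation}
Call $t$ \emph{regular} if $|b(\tau(t))|\ge C_2\rho$. By~\eqref{eq:s} and $h\le\rho$, we can fix $C_2$ so that, for regular $t$, the ratio $-\dot s/b(\tau(t))$ lies in $[1/2,2]$ almost everywhere on $[t-3h,t]$.

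If $t$ is not regular, then $|\dot s|\le C\rho$ on $[t-h,t]$, and~\eqref{eq:over} follows from~\eqref{eq:idle} and~\eqref{eq:post}.

Let $t$ be regular. By symmetry, assume $\bar b:=b(\tau(t))>0$, so that $s$ decreases between spikes. Either $[t-3h,t-2h]$ contains a spike, to which~\eqref{eq:post} applies, or~\eqref{eq:idle} applies at $t-2h$. All later spikes also satisfy~\eqref{eq:post}. Consequently,
\[
s\le a/2+\mu\quad\text{on }(t-2h,t].
\]
Suppose a negative spike occurs at $t_k\in[t-h,t]$. It requires $s(t_k)\ge a/2-\mu$, although $s$ has fallen by at least $\bar bh/2$ on $(t_k-h,t_k)$. Such a spike is therefore possible only if
\begin{equation}\label{eq:wrong}
\bar bh\le4\mu .
\end{equation}
Now suppose $s(t)<-a/2-\mu$. By~\eqref{eq:idle}, $t\in(t_k,t_k+h]$ for some $k$. This spike is negative, since a positive one would give $s(t)\ge a/8$. By~\eqref{eq:post} and~\eqref{eq:wrong},
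\[
s(t)\ge-a/2-\mu-2\bar bh\ge-a/2-9\mu .
\]
This proves~\eqref{eq:over}. For small $\varepsilon_0$, we have $0<\kappa\le a/4$.

\emph{Step 4: averaging of $s$.} Put $\omega:=\rho^{1/(m+1)}$. Let $\phi$ be continuous and $a$-periodic, with $|\phi|\le a$ and mean $\bar\phi$. We claim that, on every sufficiently late interval $I$ of length at most one,
\begin{equation}\label{eq:equi}
\Big|\int_I(\phi(s(t))-\bar\phi)\,dt\Big|\le Ca\omega .
\end{equation}
The times at which $\tau$ is within $\omega$ of a zero of $b$ have measure at most $C\omega$ and contribute at most $Ca\omega$. The other times form a bounded number of intervals. On each of them, the supremum and the total variation of $1/b(\tau(t))$ are bounded in magnitude by $C\omega^{-m}$. This follows from the Taylor expansions of $b$ and $b'$ at the finitely many zeros.

Let $\Phi$ be the primitive of $\phi-\bar\phi$ with $\Phi(0)=0$. It is $a$-periodic and $|\Phi|\le2a^2$. Since $s$ jumps by exactly $\pm a$, the function $\Phi(s(t))$ has no jumps. By~\eqref{eq:s},
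\[
\frac d{dt}\frac{\Phi(s)}b=-(\phi(s)-\bar\phi)+O\Big(\frac{a\rho}{|b|}\Big)+\Phi(s)\frac d{dt}\frac1b .
\]
Integration bounds the contribution of each remaining interval by $C(a^2+a\rho)\omega^{-m}\le Ca\omega$. This proves~\eqref{eq:equi}.

Choose $\phi(s)=s$ on $[-a/2+2\kappa,\,a/2+\kappa]$. Interpolate linearly over the remaining interval of length $\kappa$ to obtain a continuous $a$-periodic function. Then $\bar\phi=3\kappa/2$, and
\[
-\phi(-s)\le s\le\phi(s)\quad\text{for }|s|\le a/2+\kappa .
\]
Applying~\eqref{eq:equi} to both bounds and using~\eqref{eq:over}, we get
\begin{equation}\label{eq:weak}
[s]\le Ca\omega+3\kappa/2\le C(a\omega+\|\nu\|_\infty).
\end{equation}

\emph{Step 5: proof of (b).} Let $z$ be the column $(s,d)$, and let $\dot Z=z-Z$ with $Z(\bar t)=0$ at some late time $\bar t$. Integration by parts gives
\[
Z(t)=e^{\bar t-t}\int_{\bar t}^tz+\int_{\bar t}^te^{\theta-t}\Big(\int_\theta^tz\Big)d\theta .
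\]
Splitting the integrals of $z$ into pieces of length at most one, we find $\limsup\|Z\|\le C[z]\le CR$ by~\eqref{eq:weak}.

Put $\chi:=\eta-H(\tau)Z$. Then $\ell\chi=0$, and~\eqref{eq:eta} gives
\[
\dot\chi=\bar A\chi+O(\|Z\|+\rho^2).
\]
Since $\rho^2\le R$, estimate~\eqref{eq:iss} yields $\limsup\|\eta\|\le CR$. In adapted coordinates,
\begin{align*}
x&=\alpha(\tau,\eta)+s\,g(\alpha(\tau,\eta))\\
&=x_\star(\tau)+s\,g(x_\star(\tau))+O(\|\eta\|).
\end{align*}
The configuration component of $g$ is zero, which proves the first bound in (b). The tangential component of $sg$ is absorbed, up to $O(a^2)$, by shifting $\tau$ by $O(a)$. Hence $|x|_\star\le\gamma|s|+C(\|\eta\|+a^2)$, and~\eqref{eq:over} gives the second bound.

\emph{Step 6: proof of (c).} Now $\mu=0$ and $\rho=a$. By~\eqref{eq:wrong}, every spike at a regular time has the sign of $b$. The regular times of a revolution form a bounded number of intervals. On each of them, $\dot s=-b\dot\tau+O(a)$ and $|s|\le a$, so the number of spikes is $a^{-1}\int|b|\,d\tau+O(1)$. For $m=0$, all times are regular. For $m\ge1$, the other times form a bounded number of intervals of length $O(a^{1/m})$, each containing at most $1+Ca^{1/m}/h$ spikes.
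\end{proof}

Any constant $u_0\equiv\bar u>\max|u_\star|$ gives a load of order $0$. This constant input can itself be replaced by a \emph{pacemaker} neuron, which fires positive spikes at the times $(j-\frac12)a/\bar u$, $j\ge1$. Let $p(t)$ be the sawtooth with $p(0)=0$, slope $-\bar u$, and jumps $+a$ at these times. Following the change of variables in~\cite{eilers1}, we remove its jumps from the state:
\[
\tilde x:=x-p(t)g(x).
\]

\begin{cor}\label{cor}
Let $B$, $K$ and $V$ be as in Theorem~\ref{thm:acc}, and let $d=\nu=0$. Drive the robot only by the pacemaker and by the rule~\eqref{eq:rule} evaluated at $\tilde x$, with no analog input. If $a+h/a$ is small enough, every solution from $K$ satisfies
\[
\limsup_{t\to\infty}|x|_\star\le Ca,\quad
\limsup_{t\to\infty}\dist(q,\orb q_\star)\le Ca^2 .
\]
\end{cor}

\begin{proof}
By~\eqref{eq:line}, $\tilde x$ jumps only at greedy spikes. It satisfies~\eqref{eq:hyb} with $u_0\equiv\bar u$ and the disturbance
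\begin{align*}
\tilde d&=f(\tilde x+pg)-f(\tilde x)-p\,Dg\,f(\tilde x+pg)\\
&=p\,Y(\tilde x)+O(a^2),\qquad Y:=Df\,g-Dg\,f .
\end{align*}
Cut $\tilde d$ off outside a compact neighborhood of $\Omega$, so that $\|\tilde d\|_\infty\le Ca$. By the proof of Theorem~\ref{thm:stab}, $\tilde x$ stays in $\Omega$, so the cutoff has no effect.

By Theorem~\ref{thm:acc}(a), eventually $\tilde d=p\,Y(x_\star(\tau))+O(a^2)$, where $\tau=\pi(\tilde x)$ is Lipschitz in time. The sawtooth has a primitive bounded by $Ca^2$, so integration by parts gives $[\tilde d]\le Ca^2$. Now apply Theorem~\ref{thm:acc}(b) with $m=0$. The states $x$ and $\tilde x$ have the same configuration and differ by $O(a)$, which completes the proof.
\end{proof}

In this scheme the refractory period constrains only the greedy spikes. One of them may be arbitrarily close to a pacemaker spike.

\subsection{Lower bounds for arbitrary spike trains}

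The next bounds hold however the spikes are generated, including with memory or off-line optimization.

\begin{thm}\label{thm:low}
Let $B(\tau)\ne0$ for all $\tau$, let the coordinates be adapted, and fix $u_0$ with a load of order $m$. There are $\rho_1,C>0$ with the following property. Let $a\le\rho_1$ and $d=0$, and consider any solution of~\eqref{eq:hyb} with locally finitely many spikes and
\[
\bar\rho:=\limsup_{t\to\infty}|x(t)|_\star<\rho_1 .
\]
Let $\mathcal N$ be the upper limit of its number of spikes per revolution. Then:
\begin{enumerate}
\item[(a)] $\bar\rho\ge\gamma a/2-Ca^{1+\frac1{m+1}}$.
\item[(b)] $a\,\mathcal N\ge\int_0^T|b|\,d\tau-C\bar\rho$.
\item[(c)] If $\pi$ depends only on $q$, and $M^{-1}F$ is not parallel to $\dot q_\star$ at some point of the orbit, then
\[
\limsup_{t\to\infty}\dist(q,\orb q_\star)\ge\frac1{C(\mathcal N+1)^2}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
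For small $\rho_1$, eventually $1/2\le\dot\tau\le2$.

(a) We may assume $\bar\rho<\gamma a/2$, so that eventually $\|\xi\|\le Ca$. Let $\tau_0$ maximize $\|g^\perp\|$, and put $l:=C_3a^{1/(m+1)}$. For small $l$, the window $[\tau_0,\tau_0+l]$ contains a subinterval of length $l/4$ at distance at least $l/4$ from the zeros of $b$. There $|b|\ge l^m/C$. If $\tau$ crossed this subinterval without a spike, then by~\eqref{eq:s} the variable $s$ would change by at least $(C_3^{m+1}/C-C)a$. For large $C_3$, this contradicts $|s|\le Ca$.

Thus every late revolution has a spike with $\tau$ in the window. The states $x$ and $x^+$ before and after it are within $Ca$ of $x_\star(\tau)$. The components of $x-x_\star(\tau)$ and $x^+-x_\star(\tau)$ orthogonal to $\dot x_\star(\tau)$ therefore have norms at most $|x|_\star+Ca^2$ and $|x^+|_\star+Ca^2$. Subtracting these components gives
\[
a\|g^\perp(\tau)\|\le|x|_\star+|x^+|_\star+Ca^2 .
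\]
Since $\|g^\perp(\tau)\|\ge\gamma-Cl$, part (a) follows.

(b) Let $\tilde\rho>\bar\rho$. Eventually $|s|\le C\tilde\rho$, and $\dot s=-b\dot\tau+O(\tilde\rho)$ between spikes. On each of the finitely many arcs where $b$ keeps its sign, the spikes must thus have total intensity at least $\int|b|\,d\tau-C\tilde\rho$. Sum over the arcs and let $\tilde\rho\downarrow\bar\rho$.

(c) We may assume $\mathcal N<\infty$. The zeros of $b$ are isolated, so there are $\tau_0$ and a vector $v$ such that $b(\tau_0)\ne0$, $v^\top\dot q_\star(\tau_0)=0$, and $v^\top M^{-1}F\ne0$ at $q_\star(\tau_0)$. The function
\[
y(q):=v^\top\big(q-q_\star(\pi(q))\big)
\]
vanishes on $\orb q_\star$, so $|y|\le C\dist(q,\orb q_\star)$. Its gradient at $q_\star(\tau_0)$ is $v$.

Between spikes, $\ddot y$ is a smooth function of $x$. Its value at $x_\star(\tau_0)$ is $-b(\tau_0)v^\top M^{-1}F\ne0$, because the input $u_\star$ would give $\ddot y=0$. For small $\rho_1$, we thus have $|\ddot y|\ge1/C$, with a fixed sign, whenever $|\tau-\tau_0|\le1/C$.

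Each late passage through this window contains a spike-free time interval $[\theta,\theta+l]$ with $l\ge1/(C(\mathcal N+1))$. On it,
\[
4\max|y|\ge|y(\theta)-2y(\theta+l/2)+y(\theta+l)|\ge l^2/C ,
\]
which proves (c).
\end{proof}

\begin{rem}
For a nonvanishing load and $d=\nu=0$, Theorems~\ref{thm:acc} and~\ref{thm:low} give, for the greedy rule,
\[
\bar\rho=\frac{\gamma a}2+O(a^2),\qquad
\mathcal N=\frac1a\int_0^T|b|\,d\tau+O(1).
\]
Both leading terms are minimal among spike trains with the same $u_0$ and with $\bar\rho\to0$ as $a\to0$. Under the conditions of Theorem~\ref{thm:low}(c), the configuration error has exact order $a^2$, and no such train with $O(1/a)$ spikes per revolution has a smaller order.
\end{rem}

\section{EXAMPLES}

\subsection{The exact feedforward can lose one order}

Consider a system with an angle $\varphi$ and an actuated coordinate $y$:
\[
\ddot\varphi=1+y-\dot\varphi,\qquad\ddot y=u .
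\]
It has the periodic motion $\varphi=t$, $y=0$, $u_\star=0$. The coordinates $\tau=\varphi$, $\xi=(y,\dot y,\dot\varphi-1)$ are adapted. They satisfy
\[
\dot\xi_1=\xi_2,\qquad\dot\xi_2=u,\qquad\dot\xi_3=\xi_1-\xi_3 .
\]
This linear system is controllable, so Assumption~\ref{asm} holds and $\mathcal D$ is the whole phase space.

With the exact feedforward $u_0=0$, every $\xi\equiv(c_0a,0,c_0a)$ is a solution of the flow. For a small $c_0>0$ independent of $a$, it satisfies $|s|<a/2$. Neither our rule nor that of~\cite{source} ever fires along it, and the configuration error stays equal to $c_0a$. Thus the condition on the load in Theorem~\ref{thm:acc}(b) cannot be dropped.

With $u_0\equiv1$, we have $b=-1$ and $\gamma=1$. For small $a+h/a$ and no perturbations, the same firing conditions give a configuration error of exact order $a^2$. The phase-space error is $a/2+O(a^2)$, with $2\pi/a+O(1)$ spikes per revolution.

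\subsection{The Butterfly robot}

In the rolling model used in~\cite{source}, $q=(\vartheta,\varphi)$ consists of the link angle and the angle of the ball relative to the link. The projection $\tau=\varphi_\star^{-1}(\varphi)$ depends only on $q$, and $F=(1,0)^\top$. The kinetic energy is invariant under rotations about the joint, so $M=M(\varphi)$. It follows that $B\ne0$ and that the transverse coordinates of~\cite{source} are already adapted.

We take the smoothness of this model, and the Riccati solution computed numerically in~\cite{source}, as given. Near the orbit, \eqref{eq:rule} then consists of the firing conditions used there and a refractory period. Theorem~\ref{thm:stab}(b) gives practical orbital stability of the nonlinear model for small $a+h/a$. By Theorem~\ref{thm:acc}, adding a fixed nonzero constant to the feedforward improves the unperturbed bound on the configuration error from $O(a)$ to $O(a^2)$. These statements concern the model; we report no experiments.

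\section{CONCLUSIONS}

For a smooth single-input robot with a stabilizable transverse linearization, small greedy spikes practically stabilize the nonlinear orbit from any prescribed compact subset of $\mathcal D$. If the input field is transversal to the orbit and the load does not vanish, the unperturbed configuration error is of second order in the spike intensity. The phase-space error and the spike count are then asymptotically minimal for that load.

Several questions remain open. We have not shown that the exponent $1+1/(m+1)$ is sharp for $m\ge1$. The number of quadratic pieces in $V$ and the threshold $\varepsilon_0$ depend on $K$ and are not estimated. The noise must be small compared with the refractory period. Several inputs, pulses of finite width and contact constraints are not treated.

\begin{thebibliography}{99}

\bibitem{petri} E.~Petri, K.~J.~A. Scheres, E.~Steur, and W.~P.~M.~H. Heemels, ``Emulation-based neuromorphic control for the stabilization of LTI systems,'' \emph{IEEE Trans. Autom. Control}, early access, 2026.

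\bibitem{eilers1} L.~Eilers, J.~Stapmanns, C.~Dias, and J.-P. Pfister, ``On the stability of event-based control with neuronal dynamics,'' arXiv:2511.18015, 2025.

\bibitem{boerlin} M.~Boerlin, C.~K. Machens, and S.~Den\`eve, ``Predictive coding of dynamical variables in balanced spiking networks,'' \emph{PLoS Comput. Biol.}, vol.~9, e1003258, 2013.

\bibitem{agliati} P.~Agliati, A.~Urbano, P.~Lanillos, N.~Ahmad, M.~van Gerven, and S.~Keemink, ``Spiking neurons as predictive controllers of linear systems,'' arXiv:2507.16495, 2025.

\bibitem{heemels} W.~P.~M.~H. Heemels \emph{et al.}, the greedy Lyapunov-based spiking design for LTI systems, 2026, as described in~\cite{meskin} and~\cite{source}.

\bibitem{eilers2} L.~Eilers and J.-P. Pfister, ``Stability analysis of nonlinear spiking control systems,'' arXiv:2612.27257, 2026.

\bibitem{meskin} N.~Meskin, ``Koopman greedy spiking control for nonlinear systems under firing-rate limits,'' arXiv:2610.41530, 2026.

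\bibitem{rhythmic} E.~Petri, R.~Postoyan, and W.~P.~M.~H. Heemels, ``Rhythmic neuromorphic control of a pendulum: A hybrid systems analysis,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2025, pp.~19--24.

\bibitem{wu} D.~Wu and A.~Cecconi, ``On orbital stability of a neuromorphic controlled pendulum,'' arXiv:2612.03506, 2026.

\bibitem{source} M.~Surov and O.~Sumenkov, ``Spiking neuromorphic control for periodic orbits stabilization in underactuated robots: A greedy Lyapunov-based approach,'' arXiv:2610.37310, 2026.

\bibitem{banaszuk} A.~Banaszuk and J.~Hauser, ``Feedback linearization of transverse dynamics for periodic orbits,'' \emph{Syst. Control Lett.}, vol.~26, pp.~95--105, 1995.

\bibitem{bittanti} S.~Bittanti, P.~Colaneri, and G.~De~Nicolao, ``The periodic Riccati equation,'' in \emph{The Riccati Equation}. Springer, 1991, pp.~127--162.

\bibitem{clss} F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~42, pp.~1394--1407, 1997.

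\bibitem{rifford} L.~Rifford, ``Semiconcave control-Lyapunov functions and stabilizing feedbacks,'' \emph{SIAM J. Control Optim.}, vol.~41, pp.~659--681, 2002.

\bibitem{ancona} F.~Ancona and A.~Bressan, ``Nearly time optimal stabilizing patchy feedbacks,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~24, pp.~279--310, 2007.

\bibitem{tedrake} R.~Tedrake, I.~R. Manchester, M.~Tobenkin, and J.~W. Roberts, ``LQR-trees: Feedback motion planning via sums-of-squares verification,'' \emph{Int. J. Robot. Res.}, vol.~29, pp.~1038--1052, 2010.

\bibitem{gunturk} C.~S. G\"unt\"urk, ``Approximating a bandlimited function using very coarsely quantized data: Improved error estimates in sigma-delta modulation,'' \emph{J. Amer. Math. Soc.}, vol.~17, pp.~229--242, 2004.

\bibitem{utkin} V.~I. Utkin, \emph{Sliding Modes in Control and Optimization}. Springer, 1992.

\end{thebibliography}

\end{document}
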